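# Why and When Does Coarse Graining Keep a Hamiltonian Local?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize, in every dimension, the finite-range Hamiltonians that stay uniformly local under repeated coarse graining by a deep locally connected network. The condition is that the effective coupling between a cube and its distant surroundings be bounded at all scales. It holds at the critical points of the planar Ising and three-state Potts models. Whenever it holds, compositional functions are nearly optimal for long-range prediction.

## 1 A theory of hierarchical locality

### 1.1 Introduction

Poggio, Mhaskar, Rosasco, Miranda and Liao [1] showed that deep networks escape the curse of dimensionality for hierarchical compositions of local functions. They left open why natural problems should have this form. Their second appendix poses two questions. For which physical systems does locality survive coarse graining at every scale? And when does such a hierarchy in the world give a hierarchy in computations on images of it?

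This paper answers the first question for lattice systems with finitely many states per site, and the second for long-range prediction. One quantity decides the matter. Sum out spins in a shell around a cube, and measure the interaction this induces between the cube and the outside. *A Hamiltonian stays local at all scales, in all domains, if and only if this interaction is bounded independently of the size of the cube.*

The main consequences are these.

1. The network's stride and kernel size depend only on the dimension, and its alphabet does not grow with depth (Theorem 1).
2. In the plane, with a stride depending on the model, the network can be a deterministic tree (Theorem 2).
3. Critical systems are covered, with no small parameter and no exact solution. Locality of the Hamiltonian alone is not enough (Theorem 3).
4. Predicting any property of distant pixels is, up to a factor $1+\epsilon$ in risk, a compositional problem of linear size (Theorem 4).

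## 2 Previous theoretical work

The analogy between deep networks and renormalization is discussed in [2,3], and multiscale models of critical fields succeed numerically [4]. Theories of learning usually assume the hierarchy [1,5].

That coarse graining preserves locality is the working hypothesis of the Kadanoff–Wilson renormalization group. Van Enter, Fernández and Sokal [6], following Griffiths, Pearce and Israel, proved that standard rules can violate it in one step. Positive results cover a first step near the critical temperature [7], flows away from criticality [8–10], and weak perturbations of Gaussian fields [11]. I know of no earlier criterion that is necessary and sufficient.

In form, Theorem 1 resembles the Dobrushin–Shlosman theory of complete analyticity [12], restricted to regular domains as in [13]. That theory requires decay of boundary effects and excludes critical points. Here boundedness suffices.

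Several ideas in the proof have precedents. Koch-Janusz and Ringel [14] choose block variables for the information they carry about distant spins, and [15] relates perfect retention of that information to locality. Processing blocks by colors goes back to Olivieri and Picco [16]. Invertible and locally reversible coarse grainings appear in [17,18].

## 3 Coarse graining by deep networks

### 3.1 Degree of coupling

Spins on $\mathbb Z^d$ take values in a finite set with at least two elements. The Hamiltonian is $H=\sum_\square J_\square(\sigma_\square)$, where $\square$ runs over translates of $\{0,1\}^d$ and the $J_\square$ are uniformly bounded. Every bounded finite-range interaction has this form after grouping sites.

For finite $D$ and spins $\omega$ outside it, put
$$Z_D(\omega)=\sum_{\sigma_D}\exp\Big(-\sum_{\square\cap D\ne\emptyset}J_\square\Big),$$
and let $\mu_D^\omega$ be the corresponding Gibbs measure. We write $a=e^{\pm\epsilon}a'$ for $e^{-\epsilon}a'\le a\le e^{\epsilon}a'$.

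For $\ell$ a power of two, an *$\ell$-cell* is a cube $\ell x+\{0,\dots,\ell-1\}^d$ with $x\in\mathbb Z^d$. A *region* $A$ is a union of $\ell$-cells, and $|A|$ counts its cells. The distance between cells is the sup-norm distance between their indices, and cells at distance at most 1 are *adjacent*. The region $A^t$ consists of the cells within distance $t$ of $A$.

For a positive matrix $Z$, let
$$\kappa(Z)=\max\log\frac{Z(\alpha,\alpha')Z(\beta,\beta')}{Z(\alpha,\beta')Z(\beta,\alpha')}.$$
This is unchanged by rescaling rows and columns. For disjoint regions $D,A,A'$, view $Z_D$ as a matrix in the spins on $A$ and on $A'$. Let $\kappa_D(A,A')$ be the maximum of its $\kappa$ over the remaining spins.

**Definition 1.** $H$ has *bounded coupling* if there is $K$ such that
$$\kappa_D(A,\mathbb Z^d\setminus A^1)\le K$$
for every $\ell$, every $\ell$-cell $A$ and every region $D\subset A^1\setminus A$.

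**Lemma 1.** *Under bounded coupling, $\kappa_D(A,A')\le K|A|$ whenever $\operatorname{dist}(A,A')\ge2$.*

*Proof.* Changing $\alpha$ to $\beta$ one cell at a time reduces the claim to $|A|=1$. The ratio $Z_{D\cap A^1}(\alpha,\cdot)/Z_{D\cap A^1}(\beta,\cdot)$ varies by a factor at most $e^K$ as the spins outside $A^1$ vary. The ratio $Z_D(\alpha,\cdot)/Z_D(\beta,\cdot)$ is a weighted average of it. ∎

### 3.2 Hierarchically local Hamiltonians

Fix a stride $b\ge2$, which is a power of two, an alphabet $[q]$ and a radius $R$. *Level-$k$ cells* have side $b^k$. A *coarse graining* starts from $y^{(0)}=\sigma$ and gives each level-$k$ cell $C$ a symbol
$$y^{(k)}_C=h_C\big(y^{(k-1)}\text{ on }C^R,\ \xi^{(k)}\text{ on }C^R\big)\in[q].$$
The noise $\xi^{(k)}$ has one fresh uniform variable per level-$k$ cell. For fixed noise, this is a hierarchically local compositional function in the sense of [1].

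**Definition 2.** $H$ is *hierarchically local* if there are $b,q,R,M$ with the following property. For every $N$, every finite union $D$ of level-$N$ cells and every $\omega$, some coarse graining of $\sigma\sim\mu_D^\omega$ satisfies (L) and (S) for each $y=y^{(k)}$, $1\le k\le N$. Sizes and distances are measured in level-$k$ cells.

**(L) Locality.** $P(y)\propto\exp(-\sum_X\Phi_X(y_X))$, where for every cell $C$
$$\sum_{X\ni C}e^{(|X|+\operatorname{diam}X)/M}\,\|\Phi_X\|_\infty\le M .$$

**(S) Screening.** For every region $A\subset D$ and integer $t\ge M$,
$$P(\sigma_A\mid y,\sigma_{D\setminus A^t})=e^{\pm\delta}P(\sigma_A\mid y_{A^t}),\qquad \delta=M|A|e^{-t/M}.$$

Pure noise satisfies (L). Condition (S) requires the symbols to retain the long-range dependence of the spins. Both conditions concern every possible configuration, however unlikely.

**Theorem 1.** *$H$ is hierarchically local if and only if it has bounded coupling. In that case $b,R$ can be chosen to depend only on $d$, and $q,M$ only on $d,K$.*

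Sufficiency rests on three observations.

- Seen from a distance, a cell has boundedly many distinguishable states.
- Each cell can be replaced by a codeword if its unprocessed neighbors are resampled. A sweep of such replacements quantizes a whole scale.
- To reach the next scale, the network generates fresh spins from its symbols and quantizes those. This prevents errors from accumulating.

### 3.3 Necessity

Assume Definition 2. Let $A$ be an $\ell$-cell, $D_0\subset A^1\setminus A$ a region, and $A'=A^2\setminus A^1$. Take $D=A\cup D_0\cup A'$ with any boundary spins. The matrix $P(\sigma_A=\alpha,\sigma_{A'}=\alpha')$ equals $Z_{D_0}$ up to row and column factors.

Put $t=\lceil M\rceil$. For $\ell<2tb$ the coupling is bounded because $J$ is. Otherwise choose $k\ge1$ with $2tb^k\le\ell<2tb^{k+1}$, and work at level $k$. Then $D$ has boundedly many cells, and $A^t$ and $(A')^t$ are disjoint.

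By (L), $P(y)$ is bounded above and below. Applying (S) twice gives, up to constant factors,
$$P(\alpha,\alpha')\asymp\sum_yP(\alpha\mid y_{A^t})\,P(\alpha'\mid y_{(A')^t}).$$
The right side is a function of $\alpha$ times a function of $\alpha'$. Hence $\kappa$ is bounded. ∎

### 3.4 Quantizing one cell

Assume bounded coupling from here to the end of Section 4.

**Lemma 2.** *For $m\ge1$ and $0<\epsilon\le1$ there are $q\ge2$ and $p>0$, depending only on $K,m,\epsilon$, as follows. Let $A\subset U$ be regions with $|U|\le m$. Let $A'$ be disjoint from $U$, with $\operatorname{dist}(A,A')\ge6$. Fix the spins outside $U\cup A'$, and let $\mu^\tau$ be the Gibbs measure on $U$ with spins $\tau$ on $A'$.*

*There are a probability kernel $T(a\mid\sigma_A)$ on $[q]$, codewords $\rho_a$ and constants $c_a>0$ such that $\mu^\tau(a):=\mathbb E^\tau T(a\mid\sigma_A)$ satisfies, for all $a,\tau$,*
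$$\mu^\tau(a)\ge p,\qquad \mu^\tau(a)=e^{\pm\epsilon}c_a\,\mu^\tau(\sigma_A=\rho_a).\tag{1}$$
*Moreover, the $\tau$ fall into at most $q$ classes, within each of which the law of $\sigma_A$ varies by a factor at most $e^\epsilon$.*

*Proof.* Fix $\nu=\mu^{\tau_0}$. Let $S,S'$ consist of the cells of $U$ at distance 2 and 4 from $A$, with spins $s,s'$. Define
$$f_\alpha(s)=\frac{\nu(\alpha,s)}{\nu(\alpha)\nu(s)},\qquad \mathcal K(s,s')=\frac{\nu(s,s')}{\nu(s)\nu(s')},\qquad g_\tau(s')=\frac{\mu^\tau(s')}{\nu(s')}.$$
Each numerator is a partition function up to row and column factors, so it has $\kappa\le Km$ by Lemma 1. Summing the cross-ratio inequalities shows that all three functions lie in $[1/\Gamma,\Gamma]$, where $\Gamma=e^{Km}$.

The Markov property at $S$ and $S'$ gives
$$\frac{\mu^\tau(\alpha)}{\nu(\alpha)}=\langle f_\alpha,\mathcal Kg_\tau\rangle_{L^2(\nu)}.\tag{2}$$
This ratio is an average of $g_\tau$, so it also lies in $[1/\Gamma,\Gamma]$.

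The operator $\mathcal K$ has Hilbert–Schmidt norm at most $\Gamma$, so its $j$th singular value is at most $\Gamma/\sqrt j$. Truncate its singular expansion and round the remaining coordinates. This splits each family $\{\mathcal K^*f_\alpha\}$ and $\{\mathcal Kg_\tau\}$ into at most $q=q(\Gamma,\epsilon)$ classes of diameter at most $\epsilon/(2\Gamma^2)$. Within a class of either kind, (2) varies by a factor at most $e^{\epsilon/2}$. This proves the last claim.

Pick $\rho_a$ in the $a$th class of $\alpha$'s, and put $c_a=\nu(\text{class }a)/\nu(\rho_a)$. The second part of (1) then holds with $\epsilon/2$.

Now merge all classes of $\nu$-mass below $\theta=\epsilon/(2\Gamma^2q^2)$ into the heaviest class. Its $\mu^\tau$-mass grows by a factor at most $1+\epsilon/2$. Finally, let that class use its own label and all unused labels uniformly at random, keeping its codeword and dividing its constant equally. Then (1) holds with $p=\theta/\Gamma$. ∎

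### 3.5 Normal forms

A *field* assigns variables to the cells of $D$. Spins and symbols carry counting measure, and noise variables carry Lebesgue measure on $[0,1]$. Several noise variables in one cell may be regarded as one.

A map between fields has *range $r$* if its output at $C$ depends only on its input in $C^r$. An *energy of range $r$* is a sum $V=\sum_CV_C$, with $V_C$ depending only on variables in $C^r$. It is *$\epsilon$-small* if every $|V_C|\le\epsilon$.

The next lemma is a standard cluster expansion. The Appendix gives a proof.

**Lemma 3.** *There is $\epsilon_r\in(0,1]$, depending only on $r\ge1$ and $d$, as follows. Let $V$ be an $\epsilon_r$-small energy of range $r$. Integrate over some noise variables and freeze all other variables. Then*
$$\log\int e^V=\sum_X\Psi_X,\qquad\sum_{X\ni C}e^{|X|}\|\Psi_X\|_\infty\le1 .$$
*Each set $X$ is connected by steps of length at most $2r$, and $\Psi_X$ depends only on frozen variables in $X^r$.*

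If $\operatorname{dist}(A,A')\ge t$, a term depending on both regions has $|X|\ge t/(2r)$. Therefore
$$\log\int e^V=F_1+F_2+F_3,\qquad|F_3|\le(2r+1)^d|A|e^{-t/(2r)},\tag{3}$$
where $F_1$ does not depend on the variables in $A'$, and $F_2$ does not depend on those in $A$.

Say that $(\sigma,y)$ has a *normal form of range $r$* if it can be realized with $\sigma$ a range-$r$ function of $(y,u)$, where $u$ is a noise field and $(y,u)$ has density
$$e^{-G(y)+V(y,u)}.\tag{4}$$
Here $G,V$ are energies of range $r$, $V$ is $\epsilon_r$-small, and changing one symbol changes $G$ by at most a constant $M_0$.

**Lemma 4.** *A normal form implies (L) and (S), with $M$ depending only on $d,r,M_0$.*

*Proof.* By Lemma 3, $\log P(y)=-G(y)+\sum_X\Psi_X(y)$. Since $|X^r|+\operatorname{diam}X^r=O(|X|)$, the sum obeys (L).

Expand $G=\sum_XG_X$ by inclusion–exclusion relative to a reference configuration. Then $G_X=0$ unless $X$ lies in a ball of radius $r$, and $|G_X|\le2^{|X|}M_0$ for nonempty $X$. This proves (L).

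For (S), let $t\ge2r$. The spins $\sigma_A$ are determined by $(y,u)$ on $A^r$. The spins outside $A^t$ are determined by $(y,u)$ outside $A^{t-r}$. Condition on $y$ and on $u$ outside $A^{t-r}$, and integrate $u$ over $A^{t-r}\setminus A^r$.

By (3), the conditional density of $u_{A^r}$ is proportional to $e^{F_1+F_3}$. Here $F_1$ depends only on $u_{A^r}$ and $y_{A^t}$, and
$$|F_3|\le\delta':=(2r+1)^{2d}|A|e^{1-t/(2r)}.$$
So the conditional law of $\sigma_A$ is within a factor $e^{\pm2\delta'}$ of a law depending only on $y_{A^t}$. Both conditional probabilities in (S) are averages of such laws. ∎

### 3.6 Quantizing one scale

A *change of variables of range $r$* is a bijection of fields, modulo null sets, which has range $r$ in both directions. If it carries the density $w$ to $w'$, then it carries $we^F$ to $w'e^F$, with $F$ rewritten in the new variables. Energies are always taken in everywhere-defined versions with the same range and bounds.

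Let $x$ be a field of spins or noise with unnormalized density $e^{-E(x)}$. Suppose each term of $E$ is bounded and involves pairwise adjacent cells. For a cell $C$ and $C\subset U\subset C^1\cap D$, fix $x$ on $C^1\setminus U$. Let $\mu^\tau$ be the conditional density of $x_U$ given values $\tau$ outside $C^1$.

Call $E$ *$\epsilon$-quantizable* if (1) can always be achieved for $x_C$, with common $q,p$. For noise, the probability of a codeword is read as a density. Lemma 2, applied to cells of side $\ell/8$, shows that $\mu_D^\omega$ is $\epsilon$-quantizable at every scale $\ell\ge8$.

**Lemma 5.** *There is $r_0=r_0(d)$ as follows. If $E$ is $\epsilon$-quantizable with $\epsilon\le1$, some change of variables $(x,\xi)\mapsto(y,u)$ of range $r_0$ carries $e^{-E(x)}$ to (4). Here $\xi,u$ are noise fields, $G,V$ have range $r_0$, $V$ is $\epsilon$-small, and $M_0$ depends only on $d,p$.*

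*Proof.* Color cells by their indices modulo 4, and process them color by color. A processed cell holds a symbol, a codeword in place of $x_C$, and a noise variable $u_C$.

*One step.* To process $C$, let $U$ be the unprocessed part of $C^1\cap D$, and hold everything outside $U$ fixed. Use $\xi_C$ to draw a label $a$ from $T(\cdot\mid x_C)$. Map the set of pairs $(x_U,\xi_C)$ with label $a$ bijectively onto the set of pairs $(x'_{U\setminus C},u_C)$. Choose the bijection so that $\mu^\tau\otimes\mathrm{Leb}$, conditioned on the label, goes to $\mu^\tau(\cdot\mid\rho_a)\otimes\mathrm{Leb}$.

Such a bijection exists and is measurable in $\tau$. Indeed, both sets are atomless standard measure spaces that do not depend on $\tau$. Identify them with $[0,1]$ and take the increasing map between the two positive densities.

Set $y_C=a$ and $x'_C=\rho_a$. By (1), this step carries $\mu^\tau(x_U)$ to
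$$\mu^\tau(a)\,\mu^\tau(x'_{U\setminus C}\mid\rho_a)=c_a\,e^{V_C}\mu^\tau(x'_U),\qquad|V_C|\le\epsilon .$$
Hence it carries $e^{-E(x)}$ to $c_ae^{V_C}e^{-E(x')}$.

*The sweep.* A step reads only $C^2$ and alters only $C^1$. Steps of one color therefore run in parallel, with range 3 in both directions. The codeword and constant at $C$ depend only on $y_C$ and on adjacent earlier codewords. They are thus functions of $y$ of range at most $4^d$.

After all $4^d$ colors the density is (4), with
$$G(y)=E(\rho(y))-\sum_C\log c_C(y).$$
All ranges, including those at intermediate times, are bounded by some $r_0(d)$.

*The bound on $G$.* Just before $C$ is processed, condition on everything except $(x_U,\xi_C)$. Their law is $\mu^\tau\otimes\mathrm{Leb}$ tilted by boundedly many factors $e^{\pm\epsilon}$. So each label has conditional probability at least some $p'=p'(d,p)>0$. Every pattern on a region $X$ therefore has probability at least $(p')^{|X|}$.

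Let $y,y'$ differ only at $C$, and put $X=C^{2r_0}$. By (4),
$$P(y')/P(y)=e^{G(y)-G(y')+O(1)},$$
and $G(y)-G(y')$ depends only on the symbols in $X$. Summing over the other symbols gives $|G(y)-G(y')|\le|X|\log(1/p')+O(1)$. ∎

### 3.7 Deep hierarchies

We now prove sufficiency in Theorem 1. Put $r=3r_0+2$ and $\epsilon=\epsilon_r/3$. Choose a power of two $b\ge\max(8,2r)$ with
$$4(2r+1)^db^de^{-b/(2r)}\le\epsilon.\tag{5}$$
These constants depend only on $d$. Write $\mu=\mu_D^\omega$.

We construct, at each level $k$, a change of variables $(\sigma,\xi)\mapsto(y^{(k)},u)$ of range $r$ that gives a normal form. At level 1 use Lemma 5. Suppose level $k$ is done and write $y=y^{(k)}$. Cells and ranges below refer to level $k+1$.

*Step 1: remove the old error.* For fixed $y$, consider the noise field $u$ with density $e^{V(y,u)}$. Since $b\ge2r$, each term involves pairwise adjacent cells.

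Apply (3) at level $k$ to a new cell $C$ and the complement of $C^1$. By (5), the conditional density of $u_C$ varies with $\tau$ by a factor at most $e^\epsilon$. So $-V(y,\cdot)$ is $\epsilon$-quantizable with a *single* symbol, a fixed codeword $\rho$, and $c=1/\mu^{\tau_0}(\rho)$.

Apply Lemma 5. Each of its steps reads $y$ only in $C^2$, so the result is local in $y$ as well. Composing with the level-$k$ map gives a change of variables
$$\Theta:(\sigma,\zeta)\mapsto(y,u')$$
of range $r_0+1$, where $\zeta$ collects the input noise. It carries $\mu(\sigma)$ to $w(y)e^{V'(y,u')}$ for some $w$, with $V'$ an $\epsilon$-small energy of range $r_0$.

*Step 2: regenerate spins.* Take fresh noise $v$ and put $(\tilde\sigma,\tilde\zeta)=\Theta^{-1}(y,v)$. The density of $(y,v,u')$ is
$$w(y)e^{V'(y,v)}\cdot e^{V'(y,u')-V'(y,v)}.$$
Hence $(\tilde\sigma,\tilde\zeta,u')$ has density $\mu(\tilde\sigma)\,e^{V'(y,u')-V'(y,v)}$.

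*Step 3: quantize again.* Apply the map of Lemma 5 for $\mu$ at level $k+1$, with fresh noise $\xi^*$, to obtain $(\tilde\sigma,\xi^*)\mapsto(y^*,u^*)$. The density of $(y^*;u^*,\tilde\zeta,u')$ is
$$\exp\big(-G^*(y^*)+V^*(y^*,u^*)+V'(y,u')-V'(y,v)\big).$$

The composite change of variables has range at most $2(r_0+1)+r_0=r$. In the new variables, the last three terms form a $3\epsilon$-small energy of range at most $r$. The bound $M_0$ for $G^*$ comes from Lemma 5 and does not depend on $k$. This closes the induction, with $y^{(k+1)}=y^*$.

Finally, $y^*$ is a function of $y$ and the fresh noise $(v,\xi^*)$ alone, of range $2r_0+1$. It is therefore a layer of a coarse graining. Lemma 4 gives (L) and (S). ∎

## 4 Planar systems: trees without noise

**Theorem 2.** *If $d=2$ and $H$ has bounded coupling, then Definition 2 holds with $R=0$ and no noise, for a stride depending on $H$. If $H$ is translation invariant, one constituent function serves all cells of a level.*

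*Proof.* Put $\epsilon=\epsilon_1/5$ and $\eta=\epsilon/5$. Let $m\ge32$ be a power of two, chosen below in terms of $K$. Divide a cell $B$ into $m^2$ square *tiles*, and let $B_j$ be $B$ with $j$ outer layers of tiles removed. Call $B_6$ the *window* and $B_7$ the *core*, and write $\mu^\tau=\mu^\tau_{B_1}$.

Lemma 2, with accuracy $\eta$, applies to both window and core. Let $q,p$ be its constants. Call a function $y_B\in[q]$ of the spins in the window *good* if, for some $c_a,\rho_a$ and all $a,\tau$,
$$\mu^\tau(y_B=a)\ge p/2,\qquad\mu^\tau(y_B=a)=e^{\pm\epsilon}c_a\,\mu^\tau(\sigma_{B_7}=\rho_a).$$

*Good symbols have a normal form of range 1.* Let $s$ be the spins outside all the sets $B_1$. Given $s$ these sets are independent, so
$$P(s,y)=\mu(s,\ \text{cores}=\rho_y)\prod_Bc_{y_B}e^{V_B(y_B,s)},\qquad|V_B|\le\epsilon .$$

The complement of the cores is a grid of strips at most 14 tiles wide. Call the part along the middle half of each cell side a *corridor*. What remains is one *junction* around each corner. Apart from fixed spins, a corridor touches only its two junctions, and junctions do not touch each other.

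With the cores fixed, the partition function of a corridor is a matrix $Z$ in the spins of its junctions. Cut the corridor along single columns of tiles into $m/8$ pieces. Up to diagonal factors, $Z$ is a product of $m/8$ matrices, each with $\kappa\le14K$ by Lemma 1. Birkhoff's contraction theorem [19] states that
$$\kappa(Z_1Z_2)\le\tanh(\kappa(Z_1)/4)\,\kappa(Z_2).$$
So we can fix $m$ with $\kappa(Z)\le\epsilon$. Then $Z$ is a function of one junction times a function of the other, up to a factor $e^{\pm\epsilon}$.

Without these factors the junctions are independent. Sample them in this way, then sample each corridor given its junctions. Keep $s$, and sample each $B_1$ from $\mu^s(\cdot\mid y_B)$. Assign the noise variables, normalizing constants and omitted factors to incident cells. This gives (4) with range 1 and a $5\epsilon$-small $V$.

Changing one symbol changes $P(y)$ by a factor at most $2/p$, which bounds $M_0$. Lemma 4 applies, with $M$ independent of $b$.

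*Good symbols exist at the next level.* Let $B$ have level $k+1$. Let $z$ be the level-$k$ symbols in its window, or the spins if $k=0$. With $T$ from Lemma 2 for the core, put
$$T'(a\mid z)=\mathbb E^{\tau_0}[T(a\mid\sigma_{B_7})\mid z].$$
By (S) with $t=b/m$, the law of the core given $z,\tau$ varies with $\tau$ by a factor at most $\exp(2Mb^2e^{-b/(mM)})$. For large $b$ this is at most $e^\eta$, and for $k=0$ there is no variation. Thus
$$\mathbb E^\tau T'(a\mid z)=e^{\pm\eta}\,\mathbb E^\tau T(a\mid\sigma_{B_7}).$$

Draw a table $h$ by sampling $h(z)$ from $T'(\cdot\mid z)$, independently for each $z$. Then $\mu^\tau(h(z)=a)$ has mean $\mathbb E^\tau T'(a\mid z)$ and variance at most $\max_z\mu^\tau(z)$.

This maximum is at most $\theta^{b^2/4}$, for some $\theta<1$ independent of $b,k$. For $k\ge1$ the reason is that the symbols are conditionally independent, each value having probability at most $1-p/2$. For $k=0$ it follows from the bound on $J$.

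Choose one $\tau$ from each of the at most $q$ classes that Lemma 2 gives for the window. For large $b$, Chebyshev's inequality yields a table for which all these at most $q^2$ probabilities are within $e^{\pm\eta}$ of their means. Passing to arbitrary $\tau$ costs $2\eta$. Including the error in (1), the total is $5\eta$, so $y_B=h(z)$ is good. Goodness is preserved by translations that preserve $H$, which gives the last claim. ∎

## 5 Connections with the theory of phase transitions

The ferromagnetic $Q$-state Potts model has $H=-\sum\beta_{ij}\mathbf 1[\sigma_i=\sigma_j]$, summed over nearest neighbors, with bounded $\beta_{ij}\ge0$. The Ising model is the case $Q=2$, with spins $\pm1$.

For the Ising model, contract a cell $A$ to one spin $o$ and the complement of $A^1$ to one spin $o'$. Put $\chi(A)=\mathbb E[\sigma_o\sigma_{o'}]$.

**Theorem 3.**

*(a) For $d=2$, $Q\in\{2,3\}$ and all $\beta_{ij}\le\beta_c=\log(1+\sqrt Q)$, the model is hierarchically local. This includes the critical point.*

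*(b) In any dimension, an Ising ferromagnet is hierarchically local if and only if $\sup_A\chi(A)<1$, over cells of all sizes. It then remains so in any bounded external field.*

*(c) The homogeneous zero-field Ising model with $d\ge2$ is not hierarchically local below its critical temperature.*

Besides standard random-cluster facts [20], we use two results.

- **Crossings** [21, Theorem 1.2]. In the critical planar random-cluster model with $1\le Q<4$, a rectangle of bounded aspect ratio is crossed with probability at most $1-c$, under any boundary condition.
- **Influence** [22, Theorem 1.1]. In an Ising ferromagnet on a finite graph, $\mathbb E[\sigma_o\mid\sigma_{o'}=1]-\mathbb E[\sigma_o\mid\sigma_{o'}=-1]$ is largest when all external fields vanish.

*Proof of (a).* Take $A,D$ as in Definition 1, and fix the other spins in $A^1$. We may assume $\ell\ge16$. Call $A$ and the complement of $A^1$ the *ends*. Let $\gamma$ be the sites of $D$ at sup-distance $\ell/2$ from $A$. Let $\phi$ be the critical wired random-cluster measure on the edges touching $D$.

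A path in $D$ from a neighbor of an end to $\gamma$ has diameter at least $\ell/2-1$. It visits a site farther than $\ell/8$ from every cell corner. So it has a piece of diameter at least $\ell/8$ inside one cell of $D$, or inside two that share a side. This piece crosses one of boundedly many rectangles of width $\ell/16$ and length at most $2\ell$ contained in $D$. By the crossing bound and the FKG inequality, no such path is open with $\phi$-probability at least a constant $c_0>0$.

Given end spins $\alpha,\alpha'$, the Edwards–Sokal bonds follow a wired measure conditioned on a decreasing event: no path joins different boundary spins. They can therefore be coupled below $\phi$ edge by edge.

Explore the set $O\subset D$ joined to the ends through $D$ in the $\phi$-sample. Its law does not depend on $\alpha,\alpha'$. All edges from $D\setminus O$ to $O$ or to the ends are closed in both samples. So the conditional law of $\sigma_{D\setminus O}$ does not depend on $\alpha,\alpha'$ either. Hence one probability $\pi$ satisfies
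$$\mu^{\alpha\alpha'}(\sigma_\gamma=s)\ge c_0\pi(s)\qquad\text{for all }\alpha,\alpha',s.$$

Since $\gamma$ separates the ends, $Z_D(\alpha,\alpha')\mu^{\alpha\alpha'}(s)$ factorizes in $\alpha,\alpha'$. Thus, for every $s$,
$$\frac{Z_D(\alpha,\alpha')Z_D(\beta,\beta')}{Z_D(\alpha,\beta')Z_D(\beta,\alpha')}=\frac{\mu^{\alpha\beta'}(s)\,\mu^{\beta\alpha'}(s)}{\mu^{\alpha\alpha'}(s)\,\mu^{\beta\beta'}(s)}.$$
Some $s$ has $\mu^{\alpha\beta'}(s)+\mu^{\beta\alpha'}(s)\le2\pi(s)$. For this $s$ the ratio is at most $c_0^{-2}$.

*Proof of (b).* Allow arbitrary fields, and let $F=\log Z_D$. Put
$$g(\alpha)=F(\alpha,\alpha')-F(\alpha,\beta'),\qquad g^*(\alpha)=F(\alpha,+)-F(\alpha,-).$$
By FKG, $F$ has increasing differences, so both $g^*+g$ and $g^*-g$ are increasing. Hence $g$ oscillates by at most $g^*(+)-g^*(-)$. So $\kappa$ is attained at constant end spins.

In the contracted model, the marginal of $(\sigma_o,\sigma_{o'})$ therefore has coupling $\kappa/4$. Add a field at $o$ that cancels the effective field there. The influence of $o'$ on $o$ is then $2\tanh(\kappa/4)$.

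Fixed spins act as fields. The influence bound and Griffiths' inequality thus give $\tanh(\kappa/4)\le\chi(A)$. Equality holds in zero field with $D=A^1\setminus A$. Apply Theorem 1.

*Proof of (c).* Bounded coupling would give $\mu^+(\sigma_A)\le e^K\mu^-(\sigma_A)$ for the two pure phases and every cell $A$. But a large cell has positive magnetization with probability tending to 1 under $\mu^+$ and to 0 under $\mu^-$. ∎

## 6 Notes on a theory of hierarchical locality

1. *Local rules.* Each constituent function is built from the Hamiltonian near its own cell. Away from the boundary it can be chosen independently of $D$ and $\omega$.
2. *Fixed points.* The rules and Hamiltonians may change from level to level, as [1] allows. Convergence to a fixed point is not claimed.
3. *Three dimensions.* For the critical three-dimensional Ising model, Theorem 3(b) makes hierarchical locality equivalent to the single inequality $\sup_A\chi(A)<1$. That inequality is not proved here.
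4. *Constants and training.* The constants are very large. The theorems establish existence, and say nothing about gradient descent or lower bounds for shallow networks.

## 7 Why are questions about images compositional?

Regard $\sigma\sim\mu_D^\omega$ as an image, where $D$ is a cell of side $L=b^N$ with $n=L^d$ pixels.

**Theorem 4.** *Let $H$ have bounded coupling and let $0<\epsilon<1$. Let $A\subset D$ be any set of pixels, $Y$ any function of the pixels farther than $\epsilon L$ from $A$, and $\mathcal L\ge0$ any loss. For every real predictor $f(\sigma_A)$ there is a deterministic predictor $g$, reading only pixels within $\epsilon L$ of $A$, with*
$$\mathbb E\,\mathcal L(g,Y)\le(1+\epsilon)\,\mathbb E\,\mathcal L(f,Y).$$
*It consists of at most $N$ local layers followed by one function of $O((\epsilon^{-1}\log(2/\epsilon))^d)$ symbols. On one-hot inputs, it is computed exactly by a ReLU network of depth $O(\log n)$ with at most $Cn+C_\epsilon$ units. The constants do not depend on $n,A,Y,f$ or $\mathcal L$.*

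*Proof.* Let $m$ be the least power of $b$ above $C'\epsilon^{-1}\log(2/\epsilon)$. If $L\le m$, take $g=f$. Otherwise work at the level with $m$ cells per side. Enlarge $A$ to a region and put $t=\lfloor\epsilon m/2\rfloor$. For large $C'$,
$$t\ge M,\qquad t+2R+1\le\epsilon m,\qquad Mm^de^{-t/M}\le\log(1+\epsilon).$$

The symbols $y_{A^t}$ read only pixels in $A^{t+2R}$. Draw $\tilde\sigma_A$ from $P(\cdot\mid y_{A^t})$ and predict $f(\tilde\sigma_A)$. By (S), the law of $(\tilde\sigma_A,Y)$ is at most $1+\epsilon$ times the law of $(\sigma_A,Y)$. So the risk bound holds on average over all the noise, and hence for some fixed value of it.

Every node is now a finite table, which takes one ReLU per entry. There are at most $n$ tables of bounded size, and one whose size depends only on $\epsilon$ and $H$. ∎

The theorem also covers robust labels of the whole image. Suppose a label can be read with error probability $e_1$ from one set of pixels, and with error probability $e_2$ from another set more than $\epsilon L$ away. Take the two readings as $f$ and $Y$. Then a compositional function recovers the label with error probability at most $(1+\epsilon)(e_1+e_2)+e_2$.

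No smoothness or compositional structure was assumed of these tasks. They inherit their hierarchy from the Hamiltonian that produced the image.

## Appendix: proof of Lemma 3

This is Dobrushin's inductive argument [23]. Join cells at distance at most $2r$, and put $\Delta=(4r+1)^d$. At most $\Delta^{2j}$ connected sets of size $j$ contain a given cell. Define
$$f_C=e^{V_C}-1,\qquad \lambda=(3\Delta^22^\Delta)^{-1},\qquad Z_X=\int\prod_{C\in X}(1+t_Cf_C),$$
for complex $t_C$ with $|t_C|(e^{\epsilon_r}-1)\le\lambda$.

Expanding according to the connected component of $C$ gives
$$Z_X=Z_{X\setminus C}+\sum_{\substack{C\in Y\subset X\\ Y\text{ connected}}}\Big(\int\prod_{C'\in Y}t_{C'}f_{C'}\Big)Z_{X\setminus Y^{2r}}.$$
By induction on $|X|$,
$$|Z_X/Z_{X\setminus C}-1|\le\sum_{j\ge1}(\Delta^22^\Delta\lambda)^j=\tfrac12 .$$
So $\log Z_X$ is analytic and bounded by $|X|$.

Put $\Psi_X=\sum_{Y\subset X}(-1)^{|X\setminus Y|}\log Z_Y$. These terms sum to the required logarithm when all $t_C=1$. Each is bounded by $4^{|X|}$, vanishes for disconnected $X$, and vanishes whenever $t_C=0$ for some $C\in X$.

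The Schwarz lemma therefore gives $|\Psi_X|\le(4(e^{\epsilon_r}-1)/\lambda)^{|X|}$ at $t_C=1$. Choose $\epsilon_r$ so that the base is at most $1/(2e\Delta^2)$. ∎

## References

1. T. Poggio, H. Mhaskar, L. Rosasco, B. Miranda, Q. Liao, arXiv:1611.00740.
2. P. Mehta, D. Schwab, arXiv:1410.3831.
3. H. Lin, M. Tegmark, D. Rolnick, *J. Stat. Phys.* 168 (2017).
4. T. Marchand, M. Ozawa, G. Biroli, S. Mallat, *Phys. Rev. X* 13 (2023).
5. F. Cagnetta, L. Petrini, U. Tomasini, A. Favero, M. Wyart, *Phys. Rev. X* 14 (2024).
6. A. van Enter, R. Fernández, A. Sokal, *J. Stat. Phys.* 72 (1993).
7. K. Haller, T. Kennedy, *J. Stat. Phys.* 85 (1996).
8. L. Bertini, E. Cirillo, E. Olivieri, *J. Stat. Phys.* 97 (1999).
9. T. Kennedy, S. Rychkov, arXiv:2107.11464.
10. F. Arz, arXiv:2608.18862.
11. R. Bauerschmidt, D. Brydges, G. Slade, *Introduction to a Renormalisation Group Method*, Springer, 2019.
12. R. Dobrushin, S. Shlosman, *J. Stat. Phys.* 46 (1987).
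13. F. Martinelli, E. Olivieri, *Comm. Math. Phys.* 161 (1994).
14. M. Koch-Janusz, Z. Ringel, *Nature Physics* 14 (2018).
15. P. Lenggenhager, D. Gökmen, Z. Ringel, S. Huber, M. Koch-Janusz, *Phys. Rev. X* 10 (2020).
16. E. Olivieri, P. Picco, *J. Stat. Phys.* 59 (1990).
17. S.-H. Li, L. Wang, *Phys. Rev. Lett.* 121 (2018).
18. S. Sang, Y. Zou, T. Hsieh, *Phys. Rev. X* 14 (2024).
19. G. Birkhoff, *Trans. Amer. Math. Soc.* 85 (1957).
20. G. Grimmett, *The Random-Cluster Model*, Springer, 2006.
21. H. Duminil-Copin, I. Manolescu, V. Tassion, arXiv:2007.14707.
22. J. Ding, J. Song, R. Sun, arXiv:2107.09243.
23. R. Dobrushin, *Amer. Math. Soc. Transl. Ser. 2* 177 (1996).
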